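# Euclidean Projections in High-Dimensional Stochastic Optimization: Lasso Rates and Tight Limits for Lazy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Many stochastic methods for sparse problems follow a Euclidean gradient step by a projection onto an $\ell_1$ ball or by soft thresholding. We ask when this gives logarithmic dependence on the dimension $d$, if the gradient noise is controlled only coordinatewise. Methods that continue from the projected point can need $\Omega(d)$ samples to estimate a $1$-sparse mean. They include projected SGD and the multi-step ADMM of Sedghi, Anandkumar and Jonckheere, whose stated guarantee therefore fails. Lazy methods, which continue from the unprojected point, behave very differently. For quadratic losses and any convex regularizer, their averaged iterate satisfies the basic inequality of the batch estimator, up to a martingale and an initialization term. As a result, one pass of constant-step soft thresholding attains the minimax rate $\sigma^2(s\log(ed/s)+\log(1/\delta))/T$ for well-conditioned $s$-sparse regression, with no epochs, no $\ell_p$ mirror map and no incoherence condition. For general convex losses on the $\ell_1$ ball, we determine the worst-case rate of constant-step lazy projection up to a factor $(\log d)^{1/3}$. In high dimensions it is $T^{-1/3}$ for smooth losses and $T^{-1/4}$ for Lipschitz losses.

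## 1 Introduction

Stochastic gradient methods are attractive for large estimation problems because each sample is used once, in a cheap update. In high dimensions, however, a single gradient is mostly noise. If every coordinate has noise of size $\sigma$, the Euclidean variance is $d\sigma^2$, and the usual analysis gives nothing until the number of samples $T$ exceeds $d$. The standard remedy is mirror descent in a geometry close to $\ell_1$, run in several epochs (Agarwal et al., 2012).

Sedghi et al. (2014) proposed a different remedy. Their stochastic ADMM, called REASON 1, keeps all proximal terms Euclidean and confines the iterates to an $\ell_1$ ball. They argue that the constraint is what removes the dimension, and they state a squared error of $\mathcal O(s\log d/T)$ for $s$-sparse problems. This suggests a question about Euclidean methods in general:

> Can projecting onto an $\ell_1$ ball, or soft thresholding, make a Euclidean stochastic method nearly dimension-free? If so, at what rate?

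The answer depends on whether the method keeps the part of the step that the projection removes. We call an update *greedy* if it continues from the projected point, and *lazy* if it continues from the unprojected point.

**Theoretical implications:** Greedy updates, including those of REASON 1, can need $\Omega(d)$ samples (Theorem 1). For quadratic losses, averaged lazy updates obey essentially the same basic inequality as the batch estimator (Theorem 2). This yields the minimax rate for sparse regression (Theorem 3). For other convex losses, lazy projection remains nearly dimension-free but is polynomially slower, and we find the exact exponents (Theorem 4). Table 1 summarizes the rates on the $\ell_1$ ball.

| Method | Loss | Worst-case excess risk for large $d$ |
|---|---|---|
| Mirror descent (Nemirovski et al., 2009) | Lipschitz | $\mathcal O(\sqrt{\log d/T})$ |
| Greedy or lazy projection, classical bound | Lipschitz | $\mathcal O(\sqrt{d/T})$ |
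| Greedy projection (this paper) | quadratic | $\Omega(1)$ for $T\le (d-1)/4$ |
| Lazy projection (this paper) | quadratic | $\mathcal O(\sqrt{\log d/T})$ |
| Lazy projection (this paper) | smooth | $\tilde\Theta(T^{-1/3})$ |
| Lazy projection (this paper) | Lipschitz | $\tilde\Theta(T^{-1/4})$ |

*Table 1: Optimization over the unit $\ell_1$ ball with noise of unit size in each coordinate. Regularity of the loss is measured in the Euclidean norm, and $\tilde\Theta$ hides a factor of at most $(\log d)^{1/3}$.*

**Practical implications:** The method of Theorem 3 stores a few vectors and performs one soft thresholding per sample. It tolerates a step size of order $1/(s\log^2 d)$, whereas ordinary SGD with isotropic covariates needs a step of order $1/d$ to be stable.

**Related Work: Euclidean Methods:** The lazy algorithm is not new. With a constraint it is the lazy projection of Zinkevich (2003), a case of dual averaging (Nesterov, 2009). With an $\ell_1$ penalty it is a stochastic linearized Bregman, or sparse Kaczmarz, iteration (Yin et al., 2008; Lorenz et al., 2014), and it is closely related to the method of Xiao (2010).

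Several advantages of lazy updates are known. Duchi and Ruan (2021) study identification of active constraints in fixed dimension, and Anderson and Leith (2019) study i.i.d. linear costs on the simplex. In the negative direction, Cheng et al. (2019) show that linearly preconditioned gradient methods are suboptimal on the $\ell_1$ ball, but their updates contain no projection.

The closest result to Theorem 2 is due to Flammarion and Bach (2017). They prove that averaged constant-step dual averaging converges at rate $1/T$ on composite least squares. Their noise term is of order $\sigma^2d/T$. We also rely on a telescoping that is special to quadratics, but we keep the inner product between the noise and the error intact. This lets the structure of the regularizer replace $d$.

**Related Work: Sparse Optimization:** Rates of order $s\log d/T$ are attained by multistage non-Euclidean methods (Agarwal et al., 2012; Juditsky et al., 2020; Ilandarideva et al., 2022). Fort et al. (2026) extend this approach to dependent data. Steinhardt et al. (2014) obtain such a rate by Euclidean soft thresholding, under an irrepresentability-type condition on the irrelevant features. Osher et al. (2016) use a similar condition for the batch Bregman iteration. Theorem 3 needs neither stages nor such a condition, and it replaces $\log d$ by the optimal $\log(ed/s)$, as Bellec et al. (2018) do for the batch Lasso.

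**Overview of Proof Techniques:** The dimension enters the classical analysis through a sum of one-step variances, and both of our upper bounds avoid that sum. For quadratics we analyze the running sum of the errors, so that only the cumulative noise appears. For general losses we compare iterates that are many steps apart. Both lower bounds use i.i.d. additive sign noise.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_H^2=\langle v,Hv\rangle$, and $B_1$ for the unit $\ell_1$ ball. The Euclidean projection onto $K$ is $\Pi_K$, and $\mathrm{Shrink}_\tau$ is coordinatewise soft thresholding at level $\tau$. Recall that $\Pi_{B_1}(v)=\mathrm{Shrink}_\tau(v)$ for some $\tau\ge0$, with $\tau=0$ unless the result lies on the boundary. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Problem Formulation

Let $f$ be a convex population loss on $\mathbb R^d$. At step $t$ the method chooses $\theta_t$, measurable with respect to the past $\mathcal F_{t-1}$, and observes
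$$g_t=\nabla f(\theta_t)+e_t,\qquad \mathbb E[e_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E\|e_t\|^2<\infty .$$
For nonsmooth $f$, the symbol $\nabla f$ denotes a fixed choice of subgradient. We put $\bar e=\frac1T\sum_{t\le T}e_t$.

**Greedy updates.** An epoch of REASON 1 has a center $\tilde\theta$, a radius $R_i$, and parameters $\rho,\rho_x>0$ and $\lambda_i\ge0$. Starting from $\theta_0=y_0=\tilde\theta$ and $z_0=0$, it iterates
$$
\begin{aligned}
\theta_{k+1}&=\arg\min_{\|\theta-\tilde\theta\|_1\le R_i}\Big\{\langle g_k-z_k,\theta\rangle+\tfrac\rho2\|\theta-y_k\|^2+\tfrac{\rho_x}2\|\theta-\theta_k\|^2\Big\},\\
y_{k+1}&=\mathrm{Shrink}_{\lambda_i/\rho}(\theta_{k+1}-z_k/\rho),\\
z_{k+1}&=z_k-\rho(\theta_{k+1}-y_{k+1}).
\end{aligned}\tag{1}
$$
The average of the $\theta_k$ becomes the next center, and the last average is the output. A single epoch with $\lambda_1=0$ is projected SGD with step $1/(\rho+\rho_x)$.

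**Lazy updates.** Let $h$ be a closed proper convex function. It may be a penalty, the indicator of a constraint set, or a sum of such terms.

> **Algorithm 1: Averaged lazy updates**
>
> **Input:** starting point $u_1$, step $\eta>0$, horizon $T$, regularizer $h$.
>
> **For** $t=1,\dots,T$:
> $$\theta_t=\arg\min_\theta\Big\{\eta T\,h(\theta)+\tfrac12\|\theta-u_t\|^2\Big\},\qquad u_{t+1}=u_t-\eta g_t .$$
> **Return** $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$.

If $h$ is the indicator of $K$, then $\theta_t=\Pi_K(u_t)$. If $h=\lambda\|\cdot\|_1$, then $\theta_t=\mathrm{Shrink}_{\eta T\lambda}(u_t)$, with a threshold that is constant in time.

## 3 Regularized Stochastic Optimization with Quadratic Loss

### 3.1 A Lower Bound for Greedy Updates

Let $\theta^*=(1,0,\dots,0)$. Consider the loss $\frac12\|\theta-x\|^2$ with samples
$$x=(1,9\zeta_2,\dots,9\zeta_d),\qquad \zeta_j\ \text{independent uniform signs}.\tag{2}$$
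The population loss is $\frac12\|\theta-\theta^*\|^2$ plus a constant, and $\|e_t\|_\infty=9$. A penalty $\lambda\ge1$ makes $0$ the minimizer of the penalized population loss, so we restrict attention to $\lambda_i\le1$.

**Theorem 1.** *Run (1) on the samples (2) with first center $0$. Let the epoch lengths and the values of $\rho,\rho_x$ in each epoch be arbitrary, with $\lambda_i\le1$ and $\sum_iR_i\le R$. If the total number of samples satisfies $1\le T\le(d-1)/(4R)$, then for every realization, every iterate $\theta_k$ and every average of iterates is at distance at least $1/2$ from $\theta^*$. The same holds for projected SGD on $RB_1$, started at $0$, with any sequence of positive step sizes.*

The proof is in Appendix A.

**Comparison with Sedghi et al. (2014):** The instance satisfies their strong convexity, noise and Lipschitz assumptions with constants independent of $d$. Take $R_1=\rho_x=1$ and $d$ large. The tuning in their Theorem 3 then has $\sum_iR_i<4$ and $\lambda_i\le1$. Theorem 1 therefore contradicts the $\mathcal O(s\log d/T)$ bound stated there.

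The gap is in their single-epoch lemma. It uses the noise term $\langle e_k,\hat\theta_i-\theta_k\rangle$, where $\hat\theta_i$ is the epoch optimum, but the optimality condition produces $\langle e_k,\hat\theta_i-\theta_{k+1}\rangle$. The difference is not a martingale increment, and the $\ell_1$ constraint does not make it small.

### 3.2 High-dimensional Guarantees for Lazy Updates

When the noise is additive, the batch estimator $\hat\theta$ minimizes $f(\theta)+\langle\bar e,\theta\rangle+h(\theta)$. Its analysis usually starts from the *basic inequality*
$$f(\hat\theta)-f(\theta^*)+h(\hat\theta)-h(\theta^*)\le\langle-\bar e,\hat\theta-\theta^*\rangle .$$
Algorithm 1 satisfies almost the same inequality, and it does so even when the noise depends on the iterates.

**Theorem 2.** *Let $f$ be a convex quadratic with Hessian $H\preceq I/\eta$. Suppose $\nabla f(\theta^*)=0$ and $h(\theta^*)<\infty$. Then Algorithm 1 satisfies*
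$$\mathbb E\big[f(\bar\theta)-f(\theta^*)+h(\bar\theta)-h(\theta^*)\big]\le\mathbb E\Big\langle-\bar e+\frac{u_1-\theta^*}{\eta T},\ \bar\theta-\theta^*\Big\rangle .$$

Appendix B proves a stronger pathwise statement. Neither the dimension nor the variance of a single gradient appears in the bound. Since $h$ is arbitrary, the theorem also covers several blocks of variables with different regularizers.

**Corollary 1.** *Suppose in addition that $H\succeq\gamma I$ with $\gamma>0$, and that $h$ is the indicator of a closed convex set with tangent cone $\mathcal C$ at $\theta^*$. Then*
$$\big(\mathbb E\|\bar\theta-\theta^*\|^2\big)^{1/2}\le\frac2\gamma\left[\big(\mathbb E\|\Pi_{\mathcal C}(-\bar e)\|^2\big)^{1/2}+\frac{\|u_1-\theta^*\|}{\eta T}\right].$$

**Comparison with the batch result:** In Gaussian mean estimation, $\mathbb E\|\Pi_{\mathcal C}(-\bar e)\|^2$ is the large-sample risk of constrained least squares (Oymak and Hassibi, 2016). Lazy projection thus loses asymptotically at most a factor of $4$, on every convex set.

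**Remark on the separation:** If $\theta^*$ is $s$-sparse and the set is the $\ell_1$ ball of radius $\|\theta^*\|_1$, then $\|v\|_1\le2\sqrt s\|v\|$ on $\mathcal C$. Hence $\|\Pi_{\mathcal C}(w)\|\le2\sqrt s\|w\|_\infty$. On the instance (2), lazy projection onto $B_1$ with $u_1=0$ and $\eta=1$ therefore has mean squared error $\mathcal O(\log d/T)$. It needs $\mathcal O(\log d)$ samples where greedy projection onto the same ball needs $\Omega(d)$.

### 3.3 Optimal Guarantees for Sparse Linear Regression

We observe i.i.d. pairs $(x_t,y_t)$ with $y_t=\langle x_t,\theta^*\rangle+\xi_t$, where $\theta^*$ has at most $s$ nonzero entries and $1\le s\le d$. We use the least squares gradient $g_t=(\langle x_t,\theta_t\rangle-y_t)x_t$. Let $\|X\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{X^2/a^2}\le2\}$.

**Assumption A1 (design):** $\|\langle x_t,v\rangle\|_{\psi_2}\le\|v\|$ for all $v$, and $H=\mathbb E\,x_tx_t^\top\succeq\gamma I$ with $\gamma>0$.

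**Assumption A2 (errors):** $\|\xi_t\|_{\psi_2}\le\sigma$ and $\mathbb E[\xi_tx_t]=0$.

For $\delta\in(0,1)$, set
$$N=s\log(ed/s)+\log(8/\delta),\qquad \ell=\log(8d/\delta).$$

**Theorem 3.** *There are absolute constants $c,C$ for which the following holds. Assume A1 and A2, and let $T\ge N$ and $D\ge\|u_1-\theta^*\|$. Run Algorithm 1 with $h=\lambda\|\cdot\|_1$, where $\lambda>0$ and*
$$\eta\le\frac{c\gamma}{s\ell^2},\qquad \sqrt s\,\lambda\ge C\sigma\sqrt{\frac NT}+\frac D{\eta T}.\tag{3}$$
*Then $\|\bar\theta-\theta^*\|\le10\sqrt s\,\lambda/\gamma$ with probability at least $1-\delta$. In particular, equality in (3) gives*
$$\|\bar\theta-\theta^*\|^2=\mathcal O\left(\frac{\sigma^2\big(s\log(ed/s)+\log(1/\delta)\big)}{\gamma^2T}+D^2\Big(\frac{s\ell^2}{\gamma^2T}\Big)^2\right).$$

The proof is in Appendix C.

**Optimal Guarantees:** For $\gamma$ of constant order, the leading term matches the minimax rate $\sigma^2s\log(d/s)/T$ over all estimators (Raskutti et al., 2011). The confidence term is additive and is not multiplied by $s$.

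**Remark on tuning:** The choices $\eta=T^{-1/2}$ and $\lambda=(2C\sigma\sqrt\ell+D)/\sqrt T$ use neither $s$ nor $\gamma$. Since $N\le2s\ell$, they satisfy (3) once $\sqrt T\ge s\ell^2/(c\gamma)$. The squared error is then $\mathcal O(s(\sigma^2\ell+D^2)/(\gamma^2T))$.

**Remark on restarts:** With equality in (3), a run of length $T_0=\lceil40/(\gamma\eta)\rceil$ replaces the bound $D$ by $D/4+\mathcal O(\sigma\sqrt{N/T_0}/\gamma)$. For $T\ge2T_0$, make $J=\lfloor T/(2T_0)\rfloor$ such runs and then one run on the remaining samples, each started at the previous output. The final error is $\mathcal O(\sigma\sqrt{N/T}/\gamma+4^{-J}D)$ with probability at least $1-(J+1)\delta$. Epochs thus serve only to forget the starting point faster.

**Comparison with multistage mirror descent:** The methods of Agarwal et al. (2012) and Ilandarideva et al. (2022) also handle non-quadratic losses. They measure the design in $\ell_\infty$, whereas A1 bounds the largest eigenvalue of $H$. Our initial phase of $s\ell^2/\gamma^2$ samples also carries an extra logarithm. The gains are the sharper leading term and the single Euclidean stage.

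## 4 Extension to General Convex Losses

We now take $h$ to be the indicator of $B_1$ and $u_1=0$, and we normalize all scales to one.

**Assumption A3 (coordinatewise noise):** $\mathbb E[\exp(a\,e_{t,j})\mid\mathcal F_{t-1}]\le\exp(a^2/2)$ for all $t,j$ and $a\in\mathbb R$.

For $\nu\in[0,1]$, let $\mathcal H_\nu$ be the class of convex $f$ such that, for all $\theta,\theta'\in B_1$,
$$\|\nabla f(\theta)\|\le1,\qquad\|\nabla f(\theta)-\nabla f(\theta')\|\le2\|\theta-\theta'\|^\nu .$$
Thus $\mathcal H_0$ consists of Lipschitz losses and $\mathcal H_1$ of smooth losses. Let $\mathcal Q$ be the set of quadratics in $\mathcal H_1$. The worst-case error of Algorithm 1 with the best constant step is
$$\mathcal E(\mathcal H)=\inf_{\eta>0}\ \sup_{f\in\mathcal H,\ \text{noise obeying A3}}\Big(\mathbb Ef(\bar\theta)-\min_{B_1}f\Big).$$

**Theorem 4.** *For all $d,T\ge C$ and all $\nu\in[0,1]$,*
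$$c\min\left\{\sqrt{\frac dT},\ \Big(\frac1T\Big)^{\frac{1+\nu}{4+2\nu}}\right\}\ \le\ \mathcal E(\mathcal H_\nu)\ \le\ C\min\left\{\sqrt{\frac dT},\ \Big(\frac{\log d}T\Big)^{\frac{1+\nu}{4+2\nu}}\right\}.$$
*The lower bound holds with i.i.d. additive noise satisfying $\|e_t\|_\infty\le1$. For quadratics, $\mathcal E(\mathcal Q)\le C\sqrt{\log d/T}$.*

The upper bounds are proved in Appendix D and the lower bound in Appendix E.

**Effective dimension:** Up to the logarithm, the rate is $\sqrt{d_{\rm eff}/T}$ with $d_{\rm eff}=\min\{d,T^{1/(2+\nu)}\}$. Lazy projection pays the full Euclidean price until $d$ reaches $T^{1/2}$ for Lipschitz losses, or $T^{1/3}$ for smooth losses. Further coordinates are nearly free. In particular, the $T^{-1/2}$ rate for quadratics does not extend to all smooth losses.

## 5 Proof Ideas and Discussion

1. **Greedy updates.** One noisy step moves about $d$ coordinates by $\eta\sigma$ each. Returning to the ball forces a threshold of $\eta\sigma-\mathcal O(R/d)$. The signal coordinate is thresholded by the same amount, so it gains only $\mathcal O(R/d)$ per sample.

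2. **Lazy updates with quadratic loss.** The accumulated true gradient is $HA_t$, where $A_t=\sum_{k\le t}(\theta_k-\theta^*)$. The proximal optimality conditions therefore telescope in $\|A_t\|_H^2$. Summation by parts leaves the cumulative noise paired with $A_T$, plus a scalar martingale.

3. **Lazy updates with general loss.** Over a window of $b$ steps the noise averages to $\sqrt{\log d/b}$ in $\ell_\infty$. For a small enough step, the iterates move little within a window. The method then behaves as if it used mini-batches of size $b$.

4. **Tightness.** The ball $B_1$ contains an $n$-dimensional Euclidean ball of radius $n^{-1/2}$, inside which projection does nothing. We build a loss that converts fluctuations at this scale into a bias of one further coordinate, which averaging cannot remove. This is a high-dimensional form of the familiar bias of constant-step SGD on non-quadratic losses (Dieuleveut et al., 2020).

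## 6 Conclusion

An $\ell_1$ projection does not by itself remove the dimension from a Euclidean stochastic method. It does so, up to logarithms, when applied lazily. For least squares, averaging then recovers the batch rate. For smooth and Lipschitz losses, the exact exponents of the constant-step method are $1/3$ and $1/4$. We leave open the logarithmic gap in Theorem 4, and whether time-varying steps can improve its exponents.

## Appendix A: Proof of Theorem 1

Let $n=d-1$. The condition on $T$ implies $R\le n$. All iterates satisfy $\|\theta_k\|_1\le R$, because each center is an average of points in the preceding ball.

Fix an epoch and put $\eta=1/(\rho+\rho_x)$. With $w=\theta_{k+1}-z_k/\rho$, the updates (1) give $z_{k+1}=-\rho\,(w-\mathrm{Shrink}_{\lambda_i/\rho}(w))$. Hence $\|z_k\|_\infty\le1$ for all $k$. Also, $\rho(y_k-\theta_k)$ equals $z_k-z_{k-1}$ for $k\ge1$ and vanishes for $k=0$. So the vector $r_k=z_k+\rho(y_k-\theta_k)$ satisfies $\|r_k\|_\infty\le3$.

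Since $g_k=\theta_k-x_k$, completing the square in (1) shows that for some $\tau\ge0$,
$$\theta_{k+1}-\tilde\theta=\mathrm{Shrink}_\tau(v),\qquad v=\theta_k-\tilde\theta+\eta(x_k-\theta_k+r_k).$$
Summing over the noisy coordinates gives
$$R\ge\sum_{j\ge2}(|v_j|-\tau)\ge(9-3)n\eta-\eta\|\theta_k\|_1-\|\theta_k-\tilde\theta\|_1-n\tau\ge5n\eta-R-n\tau .$$
Thus $\tau\ge5\eta-2R/n$.

If $|\theta_{k,1}|\le1$, then $|v_1|\le|\theta_{k,1}-\tilde\theta_1|+5\eta$, and therefore
$$|\theta_{k+1,1}-\tilde\theta_1|=(|v_1|-\tau)_+\le|\theta_{k,1}-\tilde\theta_1|+2R/n .$$
By induction over steps and epochs, every iterate or center computed from $t\le T$ samples has first coordinate at most $2Rt/n\le1/2$ in absolute value. Averages inherit this bound, while $\theta_1^*=1$.

For projected SGD we have $r_k=0$, and the argument applies with a different $\eta$ at each step. ∎

## Appendix B: Proof of Theorem 2

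For a fixed point $\theta^*$, define
$$\Delta_t=\theta_t-\theta^*,\qquad A_n=\sum_{t\le n}\Delta_t,\qquad V_n=\sum_{t\le n}\|\Delta_t\|^2,$$
$$W_n=-\sum_{t\le n}e_t,\qquad M_n=\sum_{t\le n}\langle e_t,A_t\rangle .$$
For quadratic $f$ the iterates are square integrable, because the proximal map is nonexpansive. Since $A_t$ is $\mathcal F_{t-1}$-measurable, $M_n$ is a martingale with mean zero.

**Proposition 1.** *Let $f$ be a convex quadratic with Hessian $H\preceq I/\eta$, and let $\theta^*$ be any point with $h(\theta^*)<\infty$. For every realization and every $n\le T$,*
$$
\begin{aligned}
\frac12\|A_n\|_H^2+\frac{V_n}{2\eta}+T\sum_{t\le n}\big(h(\theta_t)-h(\theta^*)\big)&+\sum_{t\le n}(t-1)\langle\nabla f(\theta^*),\Delta_t\rangle\\
&\le\Big\langle W_{n-1}+\frac{u_1-\theta^*}\eta,\ A_n\Big\rangle+M_{n-1}.
\end{aligned}\tag{4}
$$
*The right side is unchanged if $W_{n-1},M_{n-1}$ are replaced by $W_n,M_n$.*

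*Proof.* By the definition of $\theta_t$, the vector $(u_t-\theta_t)/(\eta T)$ is a subgradient of $h$ at $\theta_t$. Hence
$$T\big(h(\theta_t)-h(\theta^*)\big)\le\frac{\langle u_t-\theta_t,\Delta_t\rangle}\eta=\frac{\langle u_t-\theta^*,\Delta_t\rangle-\|\Delta_t\|^2}\eta .\tag{5}$$
Since $g_k=\nabla f(\theta^*)+H\Delta_k+e_k$, we have
$$\frac{u_t-\theta^*}\eta=\frac{u_1-\theta^*}\eta+W_{t-1}-HA_{t-1}-(t-1)\nabla f(\theta^*).$$
Substitute this into (5) and sum over $t\le n$. The Hessian terms give
$$\sum_{t\le n}\langle HA_{t-1},\Delta_t\rangle=\frac12\|A_n\|_H^2-\frac12\sum_{t\le n}\|\Delta_t\|_H^2\ge\frac12\|A_n\|_H^2-\frac{V_n}{2\eta}.$$
The noise terms give
$$\sum_{t\le n}\langle W_{t-1},\Delta_t\rangle=-\sum_{k<n}\langle e_k,A_n-A_k\rangle=\langle W_{n-1},A_n\rangle+M_{n-1}.$$
This proves (4). Including $k=n$ in the last sum adds zero, which proves the final claim. ∎

*Proof of Theorem 2.* Take $n=T$ in (4), in the form with $W_T=-T\bar e$ and $M_T$. We have $A_T=T(\bar\theta-\theta^*)$ and $f(\bar\theta)-f(\theta^*)=\frac12\|\bar\theta-\theta^*\|_H^2$. By convexity, $\sum_th(\theta_t)\ge Th(\bar\theta)$. Drop $V_T$, divide by $T^2$ and take expectations. ∎

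*Proof of Corollary 1.* Since $\bar\theta-\theta^*\in\mathcal C$, we have $\langle-\bar e,\bar\theta-\theta^*\rangle\le\|\Pi_{\mathcal C}(-\bar e)\|\,\|\bar\theta-\theta^*\|$. The left side in Theorem 2 is at least $\frac\gamma2\mathbb E\|\bar\theta-\theta^*\|^2$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix C: Proof of Theorem 3

We use standard facts about the sub-exponential norm $\|\cdot\|_{\psi_1}$ (Vershynin, 2018, Section 2.7). First, $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. Second, centering increases this norm by at most a constant factor. Third, a centered $X$ with $\|X\|_{\psi_1}\le b$ satisfies $\mathbb Ee^{aX}\le e^{Ca^2b^2}$ for $|a|\le c/b$.

**Lemma 1.** *Let $X_1,\dots,X_T$ be martingale differences whose conditional $\psi_1$ norms are bounded by predictable variables $b_t$. Suppose $\sum_tb_t^2\le v^2$ and $\max_tb_t\le b$ for constants $v,b$. Then for every $x>0$, with probability at least $1-2e^{-x}$,*
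$$\max_{n\le T}\Big|\sum_{t\le n}X_t\Big|\le C(v\sqrt x+bx).$$

*Proof.* For $|a|\le c/b$, the process $\exp(a\sum_{t\le n}X_t-Ca^2\sum_{t\le n}b_t^2)$ is a nonnegative supermartingale. Apply the maximal inequality with $a=\pm\min\{\sqrt x/v,\ c/b\}$. ∎

Assumption A1 gives $H\preceq I$ and $\gamma\le1$. So $\eta\le1$, and Proposition 1 applies with $\nabla f(\theta^*)=0$. The noise is
$$e_t=-\xi_tx_t+(x_tx_t^\top-H)\Delta_t .$$
Its second part depends on the iterates, and we control it through the term $V_n$ in (4). Set
$$\Omega=T\sqrt s\,\lambda,\qquad\Lambda=\frac{10\,\Omega}\gamma,\qquad V=\frac{36\,\eta\,\Omega^2}\gamma .$$
Let $I_t$ be the indicator that $\|A_n\|\le\Lambda$ and $V_n\le V$ for all $n\le t$. It is $\mathcal F_{t-1}$-measurable, and $\sum_tI_t\|\Delta_t\|^2\le V$ always. We will show that $I_T=1$ with probability at least $1-\delta$.

### C.1 Bounds on the stopped noise

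Let $\|w\|_{(s)}$ be the Euclidean norm of the $s$ largest entries of $w$ in absolute value. Each of the following four bounds holds for all $n\le T$ simultaneously, with probability at least $1-\delta/4$:
$$\Big\|\sum_{t\le n}I_t\xi_tx_t\Big\|_{(s)}\le C\sigma\sqrt{TN},\qquad\Big|\sum_{t\le n}I_t\xi_t\langle x_t,A_t\rangle\Big|\le C\Lambda\sigma\sqrt{TN},$$
$$\Big\|\sum_{t\le n}I_t(x_tx_t^\top-H)\Delta_t\Big\|_\infty\le C\ell\sqrt V,\qquad\Big|\sum_{t\le n}I_t\langle(x_tx_t^\top-H)\Delta_t,A_t\rangle\Big|\le C\Lambda\ell\sqrt V .$$

For the first bound, take a $1/2$-net of the unit sphere on each support of size $s$. Together these nets have at most $(5ed/s)^s\le e^{3s\log(ed/s)}$ points, and $\|w\|_{(s)}$ is at most twice the largest inner product of $w$ with one of them. Apply Lemma 1 to each point with $b_t=\sigma$ and $x=3N$, and use $N\le T$.

For the second, use $b_t=\sigma\Lambda$ and $x=N$. For the third, apply the lemma to each coordinate with $b_t=CI_t\|\Delta_t\|$, $v=b=C\sqrt V$ and $x=\ell$. The fourth follows in the same way with an extra factor $\Lambda$.

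Work on the intersection of these four events, and recall that $\|w\|_{(s)}\le\sqrt s\|w\|_\infty$. There is an absolute constant $C_0\ge1$ such that, whenever $I_n=1$,
$$\max\big\{\|W_n\|_{(s)},\ |M_n|/\Lambda\big\}\le C_0\big(\sigma\sqrt{TN}+\ell\sqrt{sV}\big)\le\Omega .\tag{6}$$
For the last inequality, choose the constants in (3) as $C=2C_0$ and $c=1/(144C_0^2)$. Each of the two terms is then at most $\Omega/2$.

### C.2 Induction over the iterations

Suppose that $n=1$ or $I_{n-1}=1$, so that $W_{n-1}$ and $M_{n-1}$ obey (6). Outside its $s$ largest entries, $W_{n-1}$ has entries of size at most $\Omega/\sqrt s=T\lambda$. Therefore
$$\langle W_{n-1},A_n\rangle\le\Omega\|A_n\|+T\lambda\|A_n\|_1 .$$
By the triangle inequality and the sparsity of $\theta^*$,
$$\sum_{t\le n}\big(\|\theta_t\|_1-\|\theta^*\|_1\big)\ge\|n\theta^*+A_n\|_1-\|n\theta^*\|_1\ge\|A_n\|_1-2\sqrt s\,\|A_n\| .$$
Insert both bounds into (4). The terms $T\lambda\|A_n\|_1$ cancel. Since $D/\eta\le\Omega$ by (3), we obtain
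$$\frac\gamma2\|A_n\|^2+\frac{V_n}{2\eta}\le4\Omega\|A_n\|+\Omega\Lambda .$$
With $a=\gamma\|A_n\|/\Omega$, this reads
$$(a-4)^2+\frac{\gamma V_n}{\eta\,\Omega^2}\le36 .$$
Hence $a\le10$ and $V_n\le V$, which means $I_n=1$. By induction $I_T=1$, and so
$$\|\bar\theta-\theta^*\|=\|A_T\|/T\le10\sqrt s\,\lambda/\gamma .\qquad∎$$

## Appendix D: Proof of the Upper Bounds in Theorem 4

Let $\theta^*$ minimize $f$ on $B_1$. Then $0\le f-f(\theta^*)\le2$ on $B_1$. By A3 and the usual bound for a maximum of sub-Gaussian variables, any $j$ consecutive noise vectors satisfy
$$\mathbb E\Big\|\sum_{k=a}^{a+j-1}e_k\Big\|_\infty\le\sqrt{2j\log(2d)} .\tag{7}$$

### D.1 Quadratic losses

Take $\eta=1/2$, which is admissible in Proposition 1 because $H\preceq2I$. Put $G_t=\langle\nabla f(\theta^*),\Delta_t\rangle$. By optimality of $\theta^*$, we have $0\le G_t\le2$. Since $\|A_n\|_1\le2n$, taking expectations in (4) and using (7) gives
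$$\frac12\mathbb E\|A_n\|_H^2+\sum_{t\le n}(t-1)\,\mathbb EG_t\le Cn^{3/2}\sqrt{\log d}\qquad(n\le T).$$
For $n\ge2$ and $t>n/2$ we have $t-1\ge n/4$. Hence $\sum_{n/2<t\le n}\mathbb EG_t\le C\sqrt{n\log d}$. Summing over $n=T,\lfloor T/2\rfloor,\lfloor T/4\rfloor,\dots$ and using $G_1\le2$ gives $\sum_{t\le T}\mathbb EG_t\le C\sqrt{T\log d}$. Therefore
$$\mathbb Ef(\bar\theta)-f(\theta^*)=\frac{\mathbb E\|A_T\|_H^2}{2T^2}+\frac1T\sum_{t\le T}\mathbb EG_t\le C\sqrt{\frac{\log d}T}.$$

### D.2 A bound over windows

We treat all $\nu$ together through the inexact smoothness condition of Devolder et al. (2014). Let $\omega=2\sqrt{2\log(2d)}$.

**Proposition 2.** *Assume A3. Let $f\in\mathcal H_0$ satisfy, for some $L,\epsilon\ge0$ and all $\theta,\theta'\in B_1$,*
$$f(\theta')\le f(\theta)+\langle\nabla f(\theta),\theta'-\theta\rangle+\frac L2\|\theta'-\theta\|^2+\epsilon .\tag{8}$$
*If $b\ge1$ is an integer with $\eta Lb\le1$, then*
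$$\mathbb Ef(\bar\theta)-f(\theta^*)\le\frac1{2\eta T}+\epsilon+\frac{2\omega}{\sqrt b}+\frac{2b}T .$$

*Proof.* The point $\theta_t$ minimizes over $B_1$ the function
$$P_t(\theta)=\sum_{k<t}\langle g_k,\theta-\theta^*\rangle+\frac{\|\theta\|^2}{2\eta}.$$
Let $m_t=P_t(\theta_t)$. Then $m_1=0$ and $m_t\le P_t(\theta^*)\le1/(2\eta)$. For $a\le t$, strong convexity of $P_a$ gives
$$m_t-m_a\ge\frac{\|\theta_t-\theta_a\|^2}{2\eta}+\sum_{k=a}^{t-1}\langle g_k,\theta_t-\theta^*\rangle .\tag{9}$$
By convexity and (8),
$$\langle\nabla f(\theta_k),\theta_t-\theta^*\rangle\ge f(\theta_t)-f(\theta^*)-\frac L2\|\theta_t-\theta_k\|^2-\epsilon .$$
Since $\|\theta_t-\theta^*\|_1\le2$, the noise part of the sum in (9) has expectation at least $-\omega\sqrt{t-a}$ by (7).

Fix $j\le b$, take $a=\max\{1,t-j\}$, and sum (9) over $t\le T$. The left sides telescope to a sum of at most $j$ of the $m_t$, which is at most $j/(2\eta)$. Define
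$$Q_j=\sum_{t\le T}\mathbb E\|\theta_t-\theta_{\max\{1,t-j\}}\|^2,\qquad S=\sum_{b<t\le T}\mathbb E\big[f(\theta_t)-f(\theta^*)\big].$$
Dropping the nonnegative function gaps with $t\le b$, we obtain
$$jS+\frac{Q_j}{2\eta}\le\frac j{2\eta}+\frac L2\sum_{i\le j}Q_i+jT\epsilon+T\omega\sqrt j .$$

Now sum over $j=1,\dots,b$. The $Q$ terms on the right total at most $\frac{Lb}2\sum_jQ_j$, so those on the left absorb them. Dividing by $b(b+1)/2$ gives
$$S\le\frac1{2\eta}+T\epsilon+\frac{2T\omega}{\sqrt b}.$$
The first $b$ function gaps total at most $2b$. Jensen's inequality completes the proof. ∎

### D.3 Choice of parameters

We may assume $\log d\le T$, since the error never exceeds $2$. Let $r=(\log d/T)^{1/(4+2\nu)}\le1$. For $f\in\mathcal H_\nu$, the linearization error at distance $x$ is at most
$$2x^{1+\nu}\le2r^{1+\nu}+2r^{\nu-1}x^2 .$$
So (8) holds with $L=4r^{\nu-1}$ and $\epsilon=2r^{1+\nu}$.

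Take $b=\lceil Tr^2\rceil$ and $\eta=1/(Lb)$. Since $Tr^2=r^{-2-2\nu}\log d\ge1$, we have $b\le2Tr^2$. Each of the four terms in Proposition 2 is then at most $Cr^{1+\nu}$, as required.

The other upper bound is classical. Lazy projection satisfies
$$\sum_t\langle g_t,\theta_t-\theta^*\rangle\le\frac{\|\theta^*\|^2}{2\eta}+\eta\sum_t\|g_t\|^2$$
for every gradient sequence (Shalev-Shwartz, 2011). Here $\mathbb E\|g_t\|^2\le1+d$, so $\eta=(dT)^{-1/2}$ gives error at most $C\sqrt{d/T}$. ∎

## Appendix E: Proof of the Lower Bound in Theorem 4

Let
$$n=\min\big\{d-1,\ \lfloor T^{1/(2+\nu)}/128\rfloor\big\},\qquad\eta_0=\frac{25}{\sqrt{nT}} .$$
Since $d,T\ge C$, we may assume that $n$ exceeds any given absolute constant. It suffices to find, for each $\eta$, an instance with error at least $c\sqrt{n/T}$. We use only $n+1$ coordinates and write $\theta=(a,z)\in\mathbb R\times\mathbb R^n$. The others have zero gradient and zero noise, so they stay at zero.

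### E.1 Small steps

Suppose $\eta\le\eta_0$. Take no noise and $f=-\epsilon a$, where $\epsilon=\sqrt{n/T}/50$. Then $a_t\le\eta\epsilon T\le1/2$ for all $t$, while the minimizer has $a=1$. The error is at least $\epsilon/2$.

### E.2 The instance for large steps

Suppose $\eta>\eta_0$. Set
$$\beta=\frac n{\sqrt T},\qquad r=\frac1{4\sqrt n},\qquad\mu=\frac r{16},\qquad\kappa=\frac1{16}.$$
The choice of $n$ gives $\beta\le n^{-\nu/2}/128\le\mu^\nu/2\le1/2$. Let $\mathcal L=\{(a,z):\|z\|\le a\}$, and define
$$\psi(\theta)=\min_{\theta'}\Big\{\mathrm{dist}(\theta',\mathcal L)+\frac{\|\theta-\theta'\|^2}{2\mu}\Big\},\qquad f(\theta)=\beta\big(\psi(\theta)+\kappa a\big).$$
The Moreau envelope $\psi$ is convex and nonnegative, and it vanishes on $\mathcal L$. Its gradient
$$\nabla\psi(\theta)=\frac{\theta-\Pi_{\mathcal L}(\theta)}{\max\{\mu,\mathrm{dist}(\theta,\mathcal L)\}}$$
has norm at most $1$ and is $1/\mu$-Lipschitz. So $\|\nabla f\|\le1$, and gradients of $f$ at distance $x$ differ by at most $\beta\min\{2,x/\mu\}\le2\beta(x/\mu)^\nu\le x^\nu$. Thus $f\in\mathcal H_\nu$.

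The noise is $e_t=(0,\zeta_t)$, with $\zeta_t$ i.i.d. uniform on $\{-1,1\}^n$.

Write $\nabla\psi(\theta_t)=(-p_t,q_t)$. This vector lies in the polar cone $-\mathcal L$, so $\|q_t\|\le p_t\le1$. Projection onto $\mathcal L$ multiplies $z$ by a number in $[0,1]$, so $q_t$ is a nonnegative multiple of $z_t$. With $u_t=(v_t,w_t)$, the algorithm reads
$$\theta_t=\mathrm{Shrink}_{\tau_t}(u_t),\qquad v_{t+1}=v_t+\eta\beta(p_t-\kappa),\qquad w_{t+1}=w_t-\eta(\beta q_t+\zeta_t).$$

Call a time $t$ *quiet* if $\mathrm{dist}(\theta_t,\mathcal L)<\mu$. Call it *small* if it is quiet and $a_t\le r$. We record three facts.

- **(F1)** If $t$ is not quiet, then $\|\nabla\psi(\theta_t)\|=1$, so $p_t\ge1/\sqrt2$.
- **(F2)** If $t$ is small, then $-\mu<a_t\le r$ and $\|z_t\|\le a_t+\sqrt2\mu\le2r$. Hence $\|\theta_t\|_1\le r+2r\sqrt n<1$, which forces $\tau_t=0$ and $u_t=\theta_t$.
- **(F3)** If $t$ is quiet, then $v_t\ge\tau_t-\mu$. For small $t$ this follows from (F2). Otherwise $a_t>0$, and $v_t=a_t+\tau_t$.

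### E.3 Three lemmas on the trajectory

**Lemma 2.** *For every $t$, we have $a_t\ge-2\mu$.*

*Proof.* A quiet step lowers $v$ by at most $\eta\beta\kappa$. By (F1), any other step raises it by at least $\eta\beta\kappa$. Together with $v_1=0$ and (F3), this shows by induction that $v_t\ge-\mu-\eta\beta\kappa$ for all $t$. Consequently, $v_{t+1}\ge-\mu$ whenever $t$ is not quiet.

If $t$ is quiet, choose a coordinate $j$ with $|z_{t,j}|+|z_{t+1,j}|\le2/n$. Then
$$\tau_t+\tau_{t+1}+\frac2n\ge|w_{t+1,j}-w_{t,j}|\ge\eta(1-\beta)\ge\eta\beta\kappa .$$
By (F3), and for $n$ large,
$$v_{t+1}+\tau_{t+1}\ge\tau_t+\tau_{t+1}-\mu-\eta\beta\kappa\ge-\mu-\frac2n\ge-2\mu .$$
In both cases the claim follows from $a_{t+1}\ge\min\{0,v_{t+1}+\tau_{t+1}\}$. Finally, $a_1=0$. ∎

**Lemma 3.** *We have $\frac1T\sum_{t\le T}\mathbb P(t\text{ is not quiet})\le3/16$.*

*Proof.* Let $Z=\max_{t\le T}\|\sum_{k\le t}\zeta_k\|_\infty$. The maximal form of Hoeffding's inequality gives $\mathbb EZ\le C\sqrt{T\log(2n)}$.

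We claim that $\|w_t\|_\infty\le\eta(2+2Z)$. Suppose $w_{t,j}>0$, and let $k<t$ be the last time with $w_{k,j}\le0$. Then $w_{k+1,j}\le2\eta$. At the times $i=k+1,\dots,t-1$ we have $z_{i,j}\ge0$, and hence $q_{i,j}\ge0$. Only the noise can raise this coordinate during those steps, and it contributes at most $2\eta Z$ in total. The case $w_{t,j}<0$ is symmetric.

If $v_t\ge1+\|w_t\|_\infty$, then $\theta_t=(1,0)\in\mathcal L$, so $p_t=0$ and $v$ decreases. A single step raises $v$ by at most $\eta$. It follows that $v_{T+1}\le1+\eta(3+2Z)$. Since $v_{T+1}=\eta\beta\sum_{t\le T}(p_t-\kappa)$, for $n$ large we get
$$\frac1T\sum_{t\le T}\mathbb Ep_t\le\kappa+\frac1{\eta_0\beta T}+\frac{3+2\,\mathbb EZ}{\beta T}\le\kappa+\frac1{25\sqrt n}+\frac{C\sqrt{\log(2n)}}n\le2\kappa .$$
By (F1), the average in the statement is at most $2\sqrt2\,\kappa\le3/16$. ∎

**Lemma 4.** *We have $\frac1T\sum_{t\le T}\mathbb P(t\text{ is small})\le9/16$.*

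*Proof.* Let $b=\lfloor T/(16n)\rfloor$. Since $T\ge(128n)^2$, we have $nb\ge T/32$. For $t\le T-b$, put $Y=\|\sum_{k=t}^{t+b-1}\zeta_k\|^2$. Then $\mathbb EY=nb$ and $\mathrm{Var}\,Y\le2nb^2$.

If $t$ and $t+b$ are both small, (F2) gives $\|w_{t+b}-w_t\|\le4r$. In that case
$$\sqrt Y\le\frac{4r}\eta+b\beta\le\Big(\frac1{25}+\frac1{16}\Big)\sqrt T\le\frac{\sqrt T}8,$$
so $Y\le nb/2$. By Chebyshev's inequality this has probability at most $8/n$. Hence
$$\mathbb P(t\text{ is small})+\mathbb P(t+b\text{ is small})\le1+\frac8n .$$
Summing over $t\le T-b$ bounds the average in the statement by $\frac12+\frac4n+\frac bT$. This is at most $9/16$ for $n$ large. ∎

### E.4 Completing the proof

A time that is quiet but not small has $a_t>r$. Lemmas 3 and 4 therefore give $\frac1T\sum_t\mathbb P(a_t>r)\ge1/4$. By Lemma 2, the first coordinate $\bar a$ of $\bar\theta$ satisfies
$$\mathbb E\bar a\ge\frac r4-2\mu=\frac r8 .$$
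Since $\psi\ge0$ and $\min_{B_1}f\le f(0)=0$, we conclude that
$$\mathbb Ef(\bar\theta)-\min_{B_1}f\ge\beta\kappa\,\mathbb E\bar a\ge\frac1{512}\sqrt{\frac nT}.\qquad∎$$
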